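# The reset potential sets the order of the percolation transition in discrete-time leaky integrate-and-fire networks with frozen Cauchy synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how self-sustained activity sets in when leaky integrate-and-fire neurons are coupled by frozen, independent, heavy-tailed weights. The neurons interact through delta pulses with integer delays and receive no external noise. We take the limit of infinite network size and make no white-noise approximation. Put the resting potential at $0$, the threshold at $1$ and the reset at $v_r<1$. For Cauchy weights we prove that the onset at the percolation threshold is discontinuous if $v_r>-1$ and continuous if $v_r<-1$, whatever the excitatory-inhibitory imbalance. In the continuous case, the rate reached from small seeds at distance $\varepsilon$ above threshold is of order $\varepsilon/\ln(1/\varepsilon)$. Neither case has the scaling of mean-field directed percolation. For $v_r\ge0$ the jump comes with bistability, and both persist for symmetric power-law weights of any index in $(0,2)$ and for sparse networks with signed lognormal weights. The white-noise approximation predicts instead that the imbalance decides the order. It fails because frozen synapses copy pairs of spikes from neuron to neuron. The single value $v_r=-1$ is left open.

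## 1 Introduction

Cortical tissue produces avalanches of activity over a wide range of sizes [1]. A common explanation is that it operates near a continuous transition between a quiescent and an active phase. It is therefore important to know whether such a transition exists in the standard model of a cortical circuit, a random network of leaky integrate-and-fire (LIF) neurons [2].

Kuśmierz, Ogawa and Toyoizumi [3] observed that dense Gaussian networks of threshold units switch on discontinuously. As a remedy they proposed heavy-tailed weights, which are seen in experiments [4]. Their binary network with Cauchy weights has a continuous transition when the mean number $R$ of suprathreshold synapses per neuron reaches one. On the basis of simulations they argued that this carries over to LIF neurons. Kojima [5] found a continuous onset for threshold units with a linear filter but no reset. Tönjes, Zheng, Cui and Lindner [6] treated quadratic integrate-and-fire (QIF) neurons by replacing the network input with white Cauchy noise. In their theory the imbalance $\mu$ decides the order: the transition is continuous for $\mu\le0$ and discontinuous for $\mu>0$.

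None of these calculations combines a reset with the temporal correlations that frozen weights produce. We keep both, and find a different phase diagram for LIF networks with integer delays and no external noise, in the infinite-size limit. With Cauchy weights and $v_r\neq-1$, the imbalance has no influence on the order of the transition. The onset is discontinuous if the resting potential lies below the midpoint of reset and threshold. It is continuous, with a logarithmic correction, if the resting potential lies above that midpoint. For reset at or above rest, the onset is discontinuous throughout a large class of heavy-tailed weight distributions. In that case heavy tails do not supply a continuous onset at the percolation threshold.

The mechanism is simplest for reset to rest. A suprathreshold synapse then copies the whole presynaptic spike train. A pair of spikes therefore has the same reproduction number $R$ as a single spike, and pairs accumulate near $R=1$. By temporal summation, a pair also drives synapses that are slightly too weak for a single spike. Schematically, the densities $r$ of spikes and $P$ of pairs obey
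$$\dot r\approx(R-1)r+cP,\qquad \dot P\approx(R-1)P+c'r^2 .$$
At threshold this gives a growth term of order $r^{3/2}$, which no inhibitory term $\mu r^2$ can offset at small rates. With reset below rest, the second spike of a pair can also be lost, and gain and loss compete.

It is known that network noise is colored and should be determined self-consistently [7]. Summation of doses can make a well-mixed contagion discontinuous [8], and so can cooperation between two diseases on a network [9]. The effect found here depends on the copying of pairs, which the white-noise theory of the same neurons lacks. Our derivation of the mean-field limit is a finite-alphabet form of the large-deviation method for random networks [10]. The limit is the spiking analogue of the stable mean-field equation proposed for rate networks in [11].

Section 2 defines the model, gives its exact mean-field limit and records the white-noise prediction. Section 3 treats reset at or above rest, and Sec. 4 reset below rest. Section 5 summarizes the results. Technical proofs are in the appendices.

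## 2 Models and measures

### 2.1 Models

Fix a leak factor $\gamma\in(0,1)$, a reset potential $v_r<1$ and an integer refractory period $q\ge0$. Time is an integer. If $\tau$ is the last spike of neuron $\ell$ before $t$, with $\tau=-\infty$ if there is none, then
$$V_\ell(t)=\gamma^{t-\tau}v_r+\sum_{\tau+q<u\le t}\gamma^{t-u}I_\ell(u),\qquad x_\ell(t)=\mathbf 1\{V_\ell(t)\ge1\}.\tag{1}$$
There is no input before time $0$. The network is started by a seed: independently for each neuron, $I_\ell(0)=1$ with probability $r_0\in(0,\frac12]$, and $I_\ell(0)=0$ otherwise. For $t\ge1$,
$$I_\ell(t)=\sum_{m=1}^NJ_{\ell m}\,x_m(t-d_{\ell m}).\tag{2}$$
The delays are i.i.d. on $\{1,\dots,D\}$ with probabilities $p_d$, where $p_1>0$. For $D=1$ this is exactly a continuous-time LIF network with delta pulses and a common delay, started by a synchronous volley.

The weights are i.i.d., frozen, and independent of the delays and the seed. We assume that, as $N\to\infty$,
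$$N\big(\mathbb Ee^{i\xi J_{\ell m}}-1\big)\to\psi(\xi)=i\mu\xi+R\int\big(e^{i\xi J}-1-i\xi J\mathbf 1_{|J|\le1}\big)\,\Pi(dJ).\tag{3}$$
The Lévy measure $\Pi$ has a continuous positive density on $\mathbb R\setminus\{0\}$, and $\int_{|J|>1}|J|^\kappa\,\Pi(dJ)<\infty$ for some $\kappa\in(0,1]$. If $\Pi$ is finite, we omit the compensating term in (3) and require $\mu\le0$. We write $\bar\Pi(x)=\Pi([x,\infty))$ and normalize $\bar\Pi(1)=1$. Then $R$ is the mean number of suprathreshold synapses per neuron.

The *Cauchy case* is $J_{\ell m}\sim\mathcal C(\mu/N,\sigma/N)$, as in [6]. It has $\Pi(dJ)=J^{-2}dJ$ and $R=\sigma/\pi$. The assumptions also cover symmetric power-law weights of index $\alpha\in(0,2)$ scaled by $N^{-1/\alpha}$, and networks of fixed mean degree with lognormal weights of random sign.

Put $a=1-\gamma$. By (1), a spike at time $t$ requires an input $I(t)>a$, and successive spikes are more than $q$ steps apart.

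### 2.2 Mean-field limit and firing rate

The limit is a single neuron obeying (1), with the same seed. Let $y$ be an independent copy of its spike train $x$, shifted by an independent delay. The input at positive times is independent of the seed and satisfies
$$\mathbb E\exp\Big(i\sum_{t\ge1}\xi_tI(t)\Big)=\exp\mathbb E\,\psi\Big(\sum_{t\ge1}\xi_ty(t)\Big).\tag{4}$$
Since delays are positive, this determines the law of $x$ step by step in time. The firing rate is $r(t)=\mathbb Ex(t)$.

**Proposition 1** (proved in Appendix A). *For all $T$ and $\zeta>0$ there is $c>0$ such that, for large $N$,*
$$\mathbb P\Big(\max_{t\le T}\Big|\frac1N\sum_\ell x_\ell(t)-r(t)\Big|>\zeta\Big)\le e^{-cN}.$$

All long-time statements below concern $r(t)$, so $N\to\infty$ is taken first. Our order parameter is
$$r_\infty=\limsup_{t\to\infty}r(t).$$
The onset is *continuous* if $r_\infty$, for sufficiently small seeds, tends to zero as $R\downarrow1$. It is *discontinuous* if $r_\infty$ stays bounded away from zero.

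Let $P_K(t)$ be the probability of a spike at $t$ together with another in $[t-K,t)$. A hat denotes the delay average $\hat f(t)=\sum_dp_df(t-d)$. Thus $\hat r$ and $\hat P_K$ are the corresponding quantities for $y$.

The input (4) is a drift plus a compensated sum of terms $Jy(t)$ over a Poisson process $\mathcal P$ of intensity $R\,\Pi\otimes\mathrm{Law}(y)$. We call its points $(J,y)$ *synapses* and the spikes of $y$ *pulses*. A synapse is *active* in a set of times if it has a pulse there. The Mecke formula [12] states that, for $f\ge0$,
$$\mathbb E\sum_{p\in\mathcal P}f(p,\mathcal P\setminus\{p\})=R\int\mathbb Ef\big((J,y),\mathcal P\big)\,\Pi(dJ),\tag{5}$$
with $y$ independent of $\mathcal P$. The analogous formula holds for ordered pairs of distinct points. We may therefore study one or two synapses added to an independent *background* $I$, which includes the seed.

A time $u$ is an *intrusion* if the background has $I(u)>a$. Every spike occurs at an intrusion or at a pulse of an added synapse. Define
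$$W(t)=\sum_{u\le t}\gamma^{t-u}I(u),\qquad M(t)=\sum_{u\le t}\gamma^{t-u}|I(u)|,\qquad\theta=a\gamma^q.$$
The background contributes at most $M(t)$ in absolute value to the sum in (1). If $M(t)<\theta$, there is no intrusion in $[t-q,t]$.

Positive constants $c,C$ may depend on $\gamma,v_r,q,(p_d),\Pi$ and $\mu$. Unless stated otherwise, they do not depend on time, on $r_0$ or on $R\in[\frac12,2]$.

**Lemma 1** (proved in Appendix A). *For $t\ge1$, the numbers $r(t-1)$, $r(t)$ and $\hat r(t)$ are within constant factors of each other. Moreover, with $\lambda=\gamma^\kappa$,*
$$\mathbb E\min(1,M(t))\le\sum_{j\ge0}\lambda^j\omega\big(r(t-j)\big),$$
*where $\omega$ is bounded, nondecreasing, and $\omega(\rho)=o(\sqrt\rho)$ as $\rho\to0$.*

Below the percolation threshold the quiescent state is stable.

**Theorem 1** (proved in Appendix B). *Let the weights be as in Sec. 2.1, and let $v_r<1$ and $0<R<1$. There is $C_R$ such that $\sum_tr(t)\le C_Rr_0$ for all sufficiently small $r_0$. In particular, $r_\infty=0$.*

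### 2.3 The white-noise prediction

In our setting, the approximation of [6] replaces the input by independent variables $I(t)\sim\mathcal C(\mu r,\sigma r)$. It then asks for a stationary solution of (1) with rate $r$.

**Proposition 2** (proved in Appendix C). *For $q=0$ and $R\in[\frac12,2]$, such stationary solutions satisfy, as $r\downarrow0$,*
$$R-1=\frac{\mu_c-\mu}{1-\gamma}\,r+o(r),\qquad\mu_c=-(1-\gamma)\sum_{k\ge1}\Big[\gamma^k\ln\frac{\gamma^k}{1-\gamma^k}+\frac{\gamma^kv_r}{1-\gamma^kv_r}\Big].\tag{6}$$
*If $v_r\le0$, then $\mu_c>0$.*

This is the scenario of [6]. For $\mu<\mu_c$ the active branch leaves the quiescent state forward, with $r\propto R-1$. For $\mu>\mu_c$ it leaves backward. In particular, the approximation predicts a continuous onset for a balanced or inhibition-dominated network with reset to rest.

## 3 Reset at or above rest

**Theorem 2.** *Let the weights be as in Sec. 2.1 and let $0\le v_r<1$. There are $\varepsilon_0,r_*,C>0$ such that, whenever $1-\varepsilon_0\le R\le2$ and $r_0\ge C(1-R)_+^2$,*
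$$r(t)\ge r_*\quad\text{for all }t\ge C/\sqrt{r_0}.$$

For $R\ge1$ every seed qualifies. Together with Theorem 1, this shows that the rate jumps at $R=1$ and that the network is bistable just below it.

### 3.1 Self-consistent inequalities for spikes and pairs

Take $K=2q+1$, $P=P_K$ and $s(t)=\sum_{j=0}^Kr(t-j)$, and consider the window $[t-K,t]$. Let $\tilde M$ be the maximum of $M$ over the window, provided that this is below $\theta$ and no background synapse with $J>\frac12$ is active there. Otherwise put $\tilde M=\infty$. Write $\eta(t)=\mathbb E\min(1,\tilde M)$.

Suppose that $\tilde M<\infty$. There is then no intrusion in $[t-K-q,t]$. Since $v_r\ge0$, Eq. (1) gives three facts.

1. If we add one synapse with $J\ge1+\tilde M$, each of its pulses in the window produces a spike.
2. Add one synapse with $J(1+\gamma^K)\ge1+\tilde M$ that has a pulse at $t$ and an earlier one in the window. At least one of its last two pulses produces a spike. Indeed, if the first fails, both contribute to $V(t)$.
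3. Add two synapses with $J\ge2$, one with a pulse at $t-q-1$ and the other with a pulse at $t$. The neuron fires at $t-q-1$ unless it has fired in the preceding $q$ steps. Neither synapse has a pulse in $[t-q,t)$, so the neuron also fires at $t$.

In each case the added synapses are the only ones with $J>\frac12$ active in the window. Hence (5) counts each configuration once, or at most twice in the third case. We have $\bar\Pi(1+x)\ge1-C\min(1,x)$. The weights that satisfy the second condition but not the first have $\Pi$-measure at least $c$. Consequently, whenever $\eta(t)$ is small,
$$\begin{aligned}r(t)&\ge R(1-C\eta(t))\,\hat r(t),\\ s(t)&\ge R(1-C\eta(t))\,\hat s(t)+c\hat P(t),\\ P(t)&\ge R(1-C\eta(t))\,\hat P(t)+c\,\hat r(t)\,\hat r(t-q-1).\end{aligned}\tag{7}$$

Next we bound $\eta$. Let $\bar r(t)=\max_{j\ge0}\lambda^jr(t-j)$. Since $\gamma^jM(t-j)\le M(t)$, we have $\eta(t)\le C\,\mathbb E\min(1,M(t))+C\hat s(t)$. Lemma 1 and dominated convergence give
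$$\eta(t)=o\big(\sqrt{\bar r(t)}\big),$$
uniformly in $t$, $R$ and $r_0$.

We claim that $\bar r(t)\le Cr(t)$. For $t\le D$ this follows from Lemma 1. For later times write $\underline f(t)=\min_{0\le j<D}f(t-j)$ and $Q=\bar r/\underline r$. Choose $\rho_0$ and $\varepsilon_0$ so that $R(1-C\eta(t))\ge\lambda$ whenever $\bar r(t)\le\rho_0$. At such a time, (7) gives $\underline r(t)\ge\lambda\underline r(t-1)$. Since $\bar r(t)=\max(r(t),\lambda\bar r(t-1))$, we get $Q(t)\le\max(C,Q(t-1))$. At any other time the maximum defining $\bar r(t)$ is attained at a bounded $j$, so Lemma 1 gives $Q(t)\le C$. This proves the claim, and therefore
$$\eta(t)=o\big(\sqrt{r(t)}\big).\tag{8}$$

### 3.2 Emergence of bistability

Put $\varepsilon=(1-R)_+$ and $t_n=K+(n+1)D$, and set $X_n=\underline s(t_n)$ and $Y_n=\underline P(t_n)$. By Lemma 1, $X_n$ is comparable to $r(t)$ for $t_n\le t\le t_{n+1}$. Also $X_0\ge cr_0$ and $X_{n+1}\ge bX_n$ for a constant $b\in(0,1)$. Applying (7) and (8) over $D$ steps gives, whenever $X_n$ is small,
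$$X_{n+1}\ge k_nX_n+c_1Y_n,\qquad Y_{n+1}\ge k_nY_n+c_1X_n^2,\tag{9}$$
where $c_1>0$ and $k_n=1-D\varepsilon-o(\sqrt{X_n})\le1$.

Let $X_n=\rho$ and $L=\lceil12/(c_1\sqrt\rho)\rceil$. We can choose $C_1$ large and $\rho_*$ small so that the following holds for $C_1\varepsilon^2\le\rho\le\rho_*$: as long as $X\le2\rho$, any product of at most $L$ factors $k_j$ is at least $\frac12$. For $j\le L$, up to the first time at which $X$ exceeds $2\rho$, Eq. (9) then yields
$$X_{n+j}\ge\rho/2,\qquad Y_{n+j}\ge jc_1\rho^2/8.$$
If $X$ did not exceed $2\rho$ within $L$ steps, we would obtain
$$X_{n+L}\ge\frac{c_1}2\sum_{j<L}Y_{n+j}\ge\frac{c_1^2\rho^2L(L-1)}{32}>2\rho,$$
a contradiction. So $X$ doubles within $C/\sqrt\rho$ steps, without falling below $\rho/2$ first.

The assumption on $r_0$ ensures that $X_0\ge C_1\varepsilon^2$. Summing the doubling times shows that $X$ exceeds $\rho_*$ within $C/\sqrt{r_0}$ steps. Whenever it later returns to $[0,\rho_*]$, it lands above $b\rho_*$. Take $\varepsilon_0$ so small that $C_1\varepsilon_0^2\le b\rho_*$. The doubling argument then applies again, and $X$ never falls below $b\rho_*/2$. This proves Theorem 2. ∎

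## 4 Reset below rest

In this section the weights are Cauchy and $h=-v_r>0$.

**Theorem 3.** *Consider Cauchy weights with any $\mu\in\mathbb R$, and let $v_r<0$, $v_r\ne-1$. There are $\varepsilon_0,r_*,c,C>0$ such that the following holds for $R=1+\varepsilon$ with $0<\varepsilon\le\varepsilon_0$.*

*(a) If $v_r>-1$, then $r_\infty\ge r_*$ for every seed.*

*(b) If $v_r<-1$, then for every seed $r_0\le\varepsilon/\ln(1/\varepsilon)$,*
$$\frac{c\,\varepsilon}{\ln(1/\varepsilon)}\le r_\infty\le\sup_tr(t)\le\frac{C\varepsilon}{\ln(1/\varepsilon)}.$$

The proof shows that spikes gained by summation and spikes lost after a reset stand in the ratio $1:h$, up to small errors. At rate $\rho$ their number is at least of order $\rho^2\ln(1/\rho)$ per step. The imbalance contributes only $O(\rho^2)$.

### 4.1 Response to a single synapse

Let $\rho$ be small. Call $t\ge1$ *quiet* if $r\le\rho$ on $[t-1/\rho,t]$. By Lemma 1, $\mathbb P(|I(u)|>x)\le Cr(u)/x$ for all $u$. Apply this to $I(u-j)$ at the levels $(1-\sqrt\gamma)\gamma^{-j/2}x$ and sum over $j$. For quiet $t$ and $t-1/(2\rho)\le u\le t$ this gives
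$$\mathbb P(M(u)>x)\le\frac{C\rho}x,\qquad\mathbb E\sqrt{M(u)}\le C\sqrt\rho,\qquad\mathbb E\min(1,M(u))\le C\rho\ln\frac1\rho.\tag{10}$$
Earlier times will appear only with total weight $O(\gamma^{1/(4\rho)})=O(\rho^2)$. For them the bounds $\mathbb E\sqrt M\le C$ and $P_K\le1$ suffice.

Put $\delta=a/8$, and let $I'$ consist of the drift and the synapses with $|J|\le\delta$. A centered Poisson sum with variance $v$ and jumps bounded by $\delta$ exceeds $x$ with probability at most $(ev/(x\delta))^{x/\delta}$ (Bennett's inequality). Here $v=2R\hat r(u)\delta$. Taking $x=a/4$ gives
$$\mathbb P(I'(u)>a/2)\le C\rho^2\quad\text{if }\hat r(u)\le\rho.\tag{11}$$

**Lemma 2** (proved in Appendix D). *Fix $K$. If $\rho$ and $\varepsilon$ are small enough and $t$ is quiet, then $\hat P_K(u)\le C_K\rho^2$ for $t-1/(2\rho)\le u\le t$.*

Let $n_t$ count the synapses with $J>\delta$ that are active at a quiet time $t$. By (11), $\mathbb P(x(t)=1,n_t=0)=O(\rho^2)$. Also $\mathbb E[n_t(n_t-1)]=O(\rho^2)$. Hence $r(t)=\mathbb E[x(t)n_t]+O(\rho^2)$. Writing $x^J$ for the response to the input $I+Jy$, Eq. (5) gives
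$$r(t)=R\int_\delta^\infty\mathbb E\big[y(t)\,x^J(t)\big]\frac{dJ}{J^2}+O(\rho^2).\tag{12}$$

Fix $I$ and a train $y$ with $y(t)=1$. List its pulses as $t=s_0>s_1>\cdots$, and put $g_i=\gamma^{s_i-s_{i+1}}$. Quantities that refer to a missing pulse are zero. For $J\ne1$ define the level
$$w=\begin{cases}1-J,&J<1,\\(J-1)/h,&J>1.\end{cases}$$
A pulse $s_i$ is *close* if $g_i\ge w$. It is *marked*, written $\chi^J(s_i)=1$, if it is close and $x^J(s_i)\ne\mathbf 1\{J>1\}$. Otherwise $\chi^J(s_i)=0$. Marks are gained spikes for $J<1$ and lost spikes for $J>1$.

To measure errors, put
$$e_i=\max_{u<s_i}\gamma^{s_i-u}\Big[\mathbf 1\{I(u)>a\}\big(1+M(u')\big)+y(u)M(u')\Big],\qquad u'=\min(u+q,s_i),$$
$$\Xi=\min(1,e_0)+\mathbf 1\{|W(t)|>\tfrac12\}+\min\big(g_0,M(s_0)+M(s_1)\big)+g_0^2+g_0g_1+\min(g_0,g_1)g_2.$$

**Lemma 3** (proved in Appendix D). *For all $J>\delta$ outside a set of $\Pi$-measure at most $C\Xi$,*
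$$x^J(t)=\mathbf 1\{J+W(t)\ge1\}+\operatorname{sgn}(1-J)\,\chi^J(t),\tag{13}$$
$$\chi^J(t)=\mathbf 1\{g_0\ge w\}\big(1-\chi^J(s_1)\big).\tag{14}$$

The rule (14) is the same for gains at $J=1-w$ and for losses at $J=1+hw$. This symmetry singles out $h=1$.

Put $G(t)=\mathbb E[y(t)g_0]$. We now show that for every $\zeta>0$, once $\rho$ and $\varepsilon$ are small enough, quiet times satisfy
$$\mathbb E[y(t)\,\Xi]\le\zeta G(t)+C_\zeta\rho^2.\tag{15}$$

First average over $I$. By $\min(1,x)\le\sqrt x$ and (10), the intrusion part of $\min(1,e_0)$ has mean at most
$$\sum_{u<t}\gamma^{(t-u)/2}\,\mathbb E\Big[\mathbf 1\{I(u)>a\}\sqrt{1+M(u')}\Big]\le C\rho.$$
Here we split according to whether $M(u')\le1$. Likewise $\mathbb P(|W(t)|>\frac12)\le C\rho$.

The other part of $e_0$ is at most $g_0M(s_1+q)$. Its contribution and that of the third term of $\Xi$ have mean $O(\sqrt{g_0\rho}+\rho)$, because $\min(x,x')\le\sqrt{xx'}$. Averaging over $y$ and using the Cauchy–Schwarz inequality bounds all terms so far by $C\rho\sqrt{G(t)}+C\rho^2$.

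In each of the last three terms of $\Xi$, split according to whether the last factor is below $\gamma^K$. Since $\min(g_0,g_1)\le\gamma^{(t-s_2)/2}$, these terms contribute at most
$$3\gamma^KG(t)+3\sum_{j\ge0}\gamma^{j/2}\hat P_K(t-j)\le3\gamma^KG(t)+C_K\rho^2,$$
by Lemma 2. Taking $K$ large proves (15).

### 4.2 Balance of gained and lost spikes

The density of spikes in transit is
$$Z(t)=\sum_{j\ge0}\mathbb P(d>j)\,r(t-j),$$
where $d$ is a random delay. It satisfies $r\le Z\le Cr$ and $Z(t)-Z(t-1)=r(t)-\hat r(t)$.

**Lemma 4.** *Let $h\ne1$. There are $c,\rho_1,\varepsilon_0>0$ with the following property for $\rho\le\rho_1$ and $\varepsilon\le\varepsilon_0$. Suppose that $0\le t_0<t_1$, that $Z\le\rho$ on $[t_0-1/\rho,t_1]$, and that $Z(t)\ge\rho/2$ for $t_0<t<t_1$. Then, with $L=t_1-t_0$,*
$$\operatorname{sgn}(1-h)\Big[Z(t_1)-Z(t_0)-\varepsilon\sum_{t_0<t\le t_1}\hat r(t)\Big]\ge cL\rho^2\ln\frac1\rho-\frac\rho8.\tag{16}$$

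*Proof.* All times in $\mathcal T=(t_0,t_1]$ are quiet. Put $\mathcal G=\sum_{\mathcal T}G(t)$. We write $\mathcal E$ for any error with the following property: for each $\zeta>0$, once $\rho$ and $\varepsilon$ are small enough,
$$|\mathcal E|\le\zeta(\mathcal G+\rho)+C_\zeta L\rho^2.$$

*Step 1: the background cancels.* Insert (13) into (12). The first term integrates to $f(W(t))$, where $f(x)=1/\max(1-x,\delta)$.

By (4), apart from the seed, $W(t)$ is a Cauchy variable with center and scale $O(\rho)$. The function $f$ is bounded and Lipschitz, and $|f(x)+f(-x)-2|\le C\min(1,x^2)$. Symmetry of the Cauchy law gives $\mathbb Ef(W(t))=1+O(\rho)$. The seed changes this by at most $Cr_0\gamma^t=O(\rho)$.

At a marked pulse, $w\le g_0$ and $J^{-2}=1+O(g_0)$. Summing over $\mathcal T$ and using (15), we obtain
$$Z(t_1)-Z(t_0)-\varepsilon\sum_{\mathcal T}\hat r(t)=R(A_--hA_+)+\mathcal E,\tag{17}$$
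where
$$A_-=\int_0^\gamma\sum_{\mathcal T}\mathbb E[y(t)\chi^{1-w}(t)]\,dw,\qquad A_+=\int_0^\gamma\sum_{\mathcal T}\mathbb E[y(t)\chi^{1+hw}(t)]\,dw.$$

*Step 2: gains match losses.* Fix $w$, $y$ and $I$, and compare the markings $\chi^{1-w}$ and $\chi^{1+hw}$. Call a pulse *regular* for a marking if (14) holds there.

A regular marked pulse is close, and its predecessor is unmarked. The pairs formed by such pulses and their predecessors are therefore disjoint. Each pair contains a mark of the other marking, unless its later pulse is irregular for that marking. Similarly, every regular close pulse is marked or has a marked predecessor.

A predecessor lies outside $\mathcal T$ only for the first pulse in $\mathcal T$. The two markings therefore have equally many marks in $\mathcal T$, and each has at least half as many marks as there are close pulses. Both statements hold up to the number of irregular pulses, plus one if the first pulse is close.

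Now integrate over $w$ and take expectations. Irregular pulses contribute an error $\mathcal E$, by Lemma 3 and (15). For fixed $K$, Lemma 2 shows that the first pulse contributes at most
$$\sum_{j=1}^L\mathbb E\big[y(t_0+j)g_0;\,g_0\le\gamma^j\big]\le CK\gamma^K\rho+C_K\rho^2,$$
which is again an error $\mathcal E$. Thus
$$A_+=A_-+\mathcal E,\qquad A_-\ge\tfrac12\mathcal G+\mathcal E.\tag{18}$$

*Step 3: pairs are formed at logarithmically many spacings.* From now on take
$$K=\Big\lfloor\frac{\ln(1/\rho)}{3\ln(1/\gamma)}\Big\rfloor.$$
Then $\hat P_K\le\gamma^{-K}G\le\rho^{-1/3}G$. For $t_0+K+2\le t\le t_1$ we bound $P_K(t)$ from below by two disjoint events. In both, no background synapse with $J\ge1$ is active in $[t-K,t]$. This condition fails with probability $O(K\rho)$.

In the first event there is one added synapse, with last pulses at $s_0=t$ and $s_1\ge t-K$. If $M(s_i)<\theta$, the neuron is not refractory at $s_i$. Its last spike was at a pulse or an intrusion, so the reset term in (1) is at least $-h\max(g_i,M(s_i)/a)$. Provided $M(s_0),M(s_1)<\theta$, both pulses therefore produce spikes if
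$$J\ge1+h(g_0+g_1)+C\big(M(s_0)+M(s_1)\big).$$
By (5), (10) and $R\ge1$, this event has probability at least
$$(1-C\sqrt\rho)\hat P_K(t)-h\,\mathbb E\big[y(t)(g_0+g_1);\,s_1\ge t-K\big].$$

In the second event there are two added synapses with $J\ge2+h$. One has a pulse at $t$. The other has its last pulse up to time $t$ at some $s\in[t-K+q,t-q-1]$. If $M(s),M(t)<\theta$, the neuron fires in $[s-q,s]$ and again at $t$. A pulse in that range which is not the last one has a successor in the window, and distinct pulses have distinct successors. So this event has probability at least
$$c\,\hat r(t)\Big[\sum_{s=t-K+q}^{t-q-1}\hat r(s)-\sum_{u=t-K}^t\hat P_K(u)\Big]\ge c'K\rho^2-C\rho\sum_{u=t-K}^t\hat P_K(u).$$
Here we used $\hat r\ge c\rho$ on the window, which follows from $Z\ge\rho/2$.

Add the two bounds and sum over $t$. The sum of $P_K-\hat P_K$ telescopes to at most $D\rho$. The terms with $g_0+g_1$ sum to at most $2h\mathcal G$, because each pulse has at most one successor. The other error terms are at most $C(\sqrt\rho+K\rho)\rho^{-1/3}\mathcal G\le C\mathcal G$. Since $K^2\rho\le1$, the omitted first $K+1$ times cost at most $C\rho$. We conclude that
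$$\mathcal G\ge cL\rho^2\ln(1/\rho)-C\rho.\tag{19}$$

*Step 4: conclusion.* By (17) and (18), with $\zeta$ small, the left side of (16) is at least
$$\tfrac14|1-h|\,\mathcal G-\rho/16-CL\rho^2.$$
Since $\mathcal G\ge0$, we may decrease its coefficient so that inserting (19) costs at most another $\rho/16$. For small $\rho$, the logarithm absorbs $CL\rho^2$. ∎

### 4.3 Continuous and discontinuous onset of self-sustained activity

We now prove Theorem 3.

*A lower bound for every $h>0$.* Suppose that $r_\infty<\rho=c\varepsilon/\ln(1/\varepsilon)$, so that all late times are quiet. Take $K=\lceil\ln(1/\rho)/\ln(1/\gamma)\rceil$. Let $B(t)=r(t)-P_K(t)$ be the probability of a spike preceded by $K$ silent steps.

Add a synapse with a pulse at $t$ and none in $[t-K,t)$. It produces such a spike if there is no intrusion in $[t-K,t)$ and $J\ge1+h\gamma^K+M(t)$. Require also that no background synapse with $J\ge1$ be active at $t$. Equations (5) and (10) give, for late $t$ and sufficiently small $c$,
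$$B(t)\ge R\big(1-C\rho\ln(1/\rho)\big)\hat B(t)\ge(1+\varepsilon/2)\hat B(t).$$

The same construction shows by induction, starting from $B(0)=r_0$, that $B(t)>0$ for all $t$. Indeed, the input up to time $t$ is a nonnegative combination of the seed and finitely many independent Cauchy variables, one for each pulse pattern. It therefore has no intrusion with positive probability. So $B$ grows without bound, which is impossible. Hence $r_\infty\ge c\varepsilon/\ln(1/\varepsilon)$.

*The case $h<1$.* Let $\rho=\frac98\limsup_tZ(t)$, which is positive by the preceding bound. Suppose that $\rho\le\rho_1$. Choose a late $t_0$ with $Z(t_0)\ge\frac34\rho$ and with $Z\le\rho$ from time $t_0-1/\rho$ on.

If there were a first later time $t_1$ with $Z(t_1)<\rho/2$, then (16) would give $Z(t_1)\ge\frac58\rho$. So there is no such time. Then (16) holds for all $t_1>t_0$ and forces $Z(t_1)\to\infty$, a contradiction. Therefore $\rho>\rho_1$, and $Z\le Cr$ proves (a).

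*The case $h>1$.* Let $\rho'=C_2\varepsilon/\ln(1/\varepsilon)$ with $C_2\ge2$, so that $Z(0)=r_0\le\rho'/2$. Suppose that $Z$ first exceeds $\rho'$ at time $t_1$. Put $\rho=Z(t_1)$, which is at most $C\rho'$ by Lemma 1. Let $t_0$ be the last earlier time with $Z\le\rho/2$. For small $\varepsilon_0$, Lemma 4 applies and gives
$$\frac\rho2\le Z(t_1)-Z(t_0)\le L\rho\Big(\varepsilon-c\rho\ln\frac1\rho\Big)+\frac\rho8.$$
The bracket is negative if $C_2$ is large, which is a contradiction. So $r\le Z\le\rho'$ at all times. This proves (b). ∎

## 5 Summary

We have analyzed the exact mean-field limit of noise-free LIF networks with delta pulses, integer delays and frozen heavy-tailed weights. Small seeds die out for $R<1$. With Cauchy weights, the rate jumps at $R=1$ if $v_r>-1$, and it grows like $(R-1)/|\ln(R-1)|$ if $v_r<-1$. Both statements hold for every imbalance $\mu$. For $v_r\ge0$ we also proved bistability, for all weight distributions of Sec. 2.1.

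Comparison with (6) shows that the white-noise approximation can fail in both directions. For reset to rest and $\mu\le0$ it gives a forward branch, whereas the network jumps. For $v_r<-1$ and large $\mu$ it gives a backward branch, whereas the network switches on continuously.

These theorems do not conflict with the QIF results of [6]. The neuron $\dot v=v^2-1$, started at rest, fires after one pulse if $J>2$. For two pulses a time $\Delta$ apart, the substitution $v=-\dot u/u$ shows that the spike count increases by one at each of $J_\pm=2/(1\pm e^{-\Delta})$. Since $1/J_++1/J_-=2\cdot\frac12$, the gain and loss from a pair cancel exactly under the Cauchy tail. In this respect the QIF neuron is a borderline case, like the LIF neuron with $v_r=-1$.

Nor do we claim to describe the particular simulations of [3]. Their control parameter is an injected current, which moves the resting potential and hence changes $v_r$.

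Several questions remain open. We have not treated $v_r=-1$, or weights with a Gaussian component in (3). For $v_r<0$ our lower bounds concern the upper limit of the rate, and we have not proved bistability. Finally, the constants are not quantified. Strong inhibition may make the jump small, and the logarithm in Sec. 4 may dominate only very close to threshold.

## Appendix A: Mean-field limit and basic estimates

*Proof of Proposition 1.* Fix a list $\mathbf x$ of $N$ spike trains on $[0,T]$, with empirical law $\nu$. Let $\mathcal K_N(\nu)$ be the law of the output of a neuron that is driven by $\mathbf x$ and has fresh weights, delays and seed.

Since delays are positive, the network produces $\mathbf x$ if and only if every neuron $\ell$, when driven by $\mathbf x$, returns $\mathbf x_\ell$. These events are independent, so the probability of $\mathbf x$ is $\prod_\ell\mathcal K_N(\nu)(\mathbf x_\ell)$. At most $e^{NH(\nu)}$ lists have empirical law $\nu$, where $H$ is the entropy. Hence
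$$\mathbb P(\text{the empirical law is }\nu)\le\exp\big(-N\,\mathrm{KL}(\nu\,\|\,\mathcal K_N(\nu))\big).$$

If $\nu_N\to\nu$, then by (3) the input converges in law to (4), with $y$ a delayed sample from $\nu$. The output is a continuous function of the input except at ties $V(t)=1$ with $t\ge1$.

For each possible $\tau$, the voltage is a constant below $1$ plus a nonnegative combination of inputs at positive times. In the limit this combination is infinitely divisible with an absolutely continuous Lévy measure. It has either no atom or a single atom at a nonpositive point. Ties thus have probability zero, and $\mathcal K_N(\nu_N)\to\mathcal K(\nu)$, the output law for the limiting input.

The mean-field law is the unique fixed point of $\mathcal K$. By Pinsker's inequality and compactness, the relative entropy above is bounded away from zero for large $N$, outside any neighborhood of that fixed point. There are only polynomially many empirical laws, so a union bound completes the proof. ∎

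*Proof of Lemma 1.* For $u\ge1$, $I(u)$ has characteristic function $e^{\hat r(u)\psi}$. Split it at an arbitrary jump size $\delta\in(0,1)$ into large jumps, a drift $O_\delta(\hat r(u))$, and a centered part of variance $R\hat r(u)v_\delta$. Here
$$v_\delta=\int_{|J|\le\delta}J^2\,\Pi(dJ)\to0\quad\text{as }\delta\to0.$$
Chebyshev's inequality gives $r(u)\le\mathbb P(I(u)>a)\le C\hat r(u)$.

The function $\phi(x)=\min(x,x^\kappa)$ is subadditive, dominates $\min(1,x)$, and satisfies $\phi(\gamma^jx)\le\lambda^j\phi(x)$. Therefore
$$\mathbb E\phi(M(t))\le\sum_j\lambda^j\mathbb E\phi(|I(t-j)|),\qquad\mathbb E\phi(|I(u)|)\le C_\delta\hat r(u)+\sqrt{2v_\delta\hat r(u)}.$$
For the seed, $\mathbb E\phi(I(0))=r(0)$. So $M(t)$ is uniformly tight. Since $\delta$ is arbitrary, the second assertion of the lemma follows once $\hat r\le Cr$ is known.

A train has at most one pulse in $[t-q,t)$, so the inputs at these times are independent. Each is at most $a$ with probability bounded below. For the seed this probability is at least $\frac12$. At positive times, $\mathbb P(I(u)<a)$ is a lower semicontinuous function of $(\hat r(u),R)$ on a compact set, and it is positive because negative weights occur.

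Thus, with probability at least $c$, the background has no intrusion in $[t-q,t)$. For a large constant $J_0$, with probability at least $c/2$, it also has $M(t)\le J_0-1-|v_r|$ and no synapse with $J\ge J_0$ active at $t$. Adding one such synapse produces a spike, so (5) gives $r(t)\ge c\hat r(t)$.

It follows that $r(t)\ge cp_1r(t-1)$ for all $t\ge1$. Iterating this gives $\hat r(t)\le Cr(t-1)$, which completes the comparison. ∎

## Appendix B: Stability of the quiescent state

*Proof of Theorem 1.* Put $\varepsilon=1-R$, and choose $z\ge2$ with $\bar\Pi(a/4)/z\le\varepsilon/8$. Let $n(\cdot)$ count spikes or pulses in $[0,T]$, and define
$$F_T=\mathbb E[z^{n(x)}-1].$$
Write $F=F_{T-1}$. Then $\mathbb E[z^{n(y)}-1]\le F$, and $\hat r\le F$ on $[1,T]$.

For this appendix let $\delta<a/4$ be a small number, chosen below. Call synapses with $|J|>\delta$ *large*, and let $S$ be the compensated sum of the others. The remaining drift is $O_\delta(F)$, hence at most $a/4$ in absolute value if $F$ is small. Let $Y$ count the times in $[1,T]$ with $S(u)>a/2$. Since a spike needs an input above $a$,
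$$n(x)\le x(0)+Y+\sum_{\text{large}}n(y).\tag{20}$$
The three terms on the right are independent.

To bound $Y$, take a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,0]$ and $\ln z$ on $[a/2,\infty)$. Put $\Psi(v)=\exp\sum_{u=1}^T\varphi(v_u)$, so that $z^Y\le\Psi(S)$ and $\Psi(0)=1$. If $\delta\|\varphi'\|_\infty\le\frac12\ln z$, Taylor's formula gives, for $|J|\le\delta$,
$$\Psi(v+Jy)-\Psi(v)-Jy\cdot\nabla\Psi(v)\le C_zJ^2n(y)^2z^{n(y)/2}\Psi(v)\le C_z'J^2(z^{n(y)}-1)\Psi(v).$$
The vector $S$ is the value at time one of a Lévy process in $\mathbb R^T$. Its generator, applied to $\Psi$, is the integral of the left side against the intensity of the small synapses. Dynkin's formula and Gronwall's inequality yield $\mathbb Ez^Y\le\exp(C_z'v_\delta F)$. Choose $\delta$ so that $\mathbb Ez^Y-1\le\varepsilon F/8$ for $F\le1$.

Regard the seed, the event $Y>0$, and each large synapse active in $[1,T]$ as a *source*. Without a source there is no spike. The seed alone contributes at most $zr_0$ to $F_T$, and $Y$ alone at most $\varepsilon F/8$. By (20) and independence, configurations with at least two sources contribute $O_{z,\delta}((r_0+F)^2)$.

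It remains to treat a single large synapse $(J,y)$ as the only source. A spike then requires $J>a/4$. If some pulse fails, we have $z^{n(x)}-1\le(z^{n(y)}-1)/z$, and this case contributes at most $\varepsilon F/8$.

If no pulse fails, then $J+W'\ge1$ at the first pulse, where $W'$ is the filtered sum of $S$ and the drift. Since $\mathbb E|W'|\le C_\delta\sqrt F$ at every time, and $\bar\Pi$ is bounded on $[a/4,\infty)$ and Lipschitz near $1$, this case contributes at most $R(1+C_\delta\sqrt F)F$.

Altogether,
$$F_T\le(1-\varepsilon/2)F_{T-1}+2zr_0$$
whenever $F_{T-1}$ and $r_0$ are small. As $F_0\le zr_0$, induction gives $F_T\le4zr_0/\varepsilon$ for all $T$, provided $r_0$ is small. Finally, $\sum_{t\le T}r(t)\le F_T$. ∎

## Appendix C: Self-consistent solutions, white-noise case

*Proof of Proposition 2.* Let $U<\gamma$ be the voltage just before the next input $I$, which is independent of $U$. By (1), $\mathbb E\sqrt{|U|}<\infty$, and $U\to0$ in probability as $r\to0$. Self-consistency reads
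$$r=\frac1\pi\,\mathbb E\arctan\frac{\pi Rr}{1-U-\mu r}.$$
With $f(u)=u/(1-u)$, this gives $1/R=1+\mathbb Ef(U)+\mu r+o(r)$.

Put $\Phi(u)=\sum_{k\ge1}f(\gamma^ku)$ for $u<1$, and $\Phi(u)=\Phi(v_r)$ for $u\ge1$. If $U'$ is the next value of $U$, then $f(U')+\Phi(U')=\Phi(U+I)$. Stationarity therefore gives
$$\mathbb Ef(U)=\mathbb E[\Phi(U+I)-\Phi(U)].$$

On $(-\infty,1)$ the derivatives of $\Phi$ are bounded. Also $|\Phi(u+J)-\Phi(u)|\le C\ln(2+|J|)$ for $u\le\gamma$. Hence $r^{-1}\mathbb E[\Phi(u+I)-\Phi(u)]$ differs by $o(1)$, uniformly in $u\le\gamma$, from the bounded continuous function
$$\mu\Phi'(u)+R\;\mathrm{p.v.}\!\int\big(\Phi(u+J)-\Phi(u)\big)\frac{dJ}{J^2}.$$
At $u=0$ we have $\Phi'(0)=\gamma/(1-\gamma)$ and
$$\mathrm{p.v.}\!\int_{-\infty}^1f(\gamma^kJ)\frac{dJ}{J^2}=\gamma^k\ln\frac{\gamma^k}{1-\gamma^k}.$$
The range $J\ge1$ contributes $\Phi(v_r)$. Thus $1/R=1+r(\mu-R\mu_c)/(1-\gamma)+o(r)$, which gives (6).

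For the sign, note that $(1-\gamma)\sum_{k\ge1}\gamma^{k-1}\ln\frac{\gamma^k}{1-\gamma^k}$ is a lower Riemann sum of $\int_0^1\ln\frac x{1-x}\,dx=0$, and so is negative. The terms containing $v_r$ are nonpositive if $v_r\le0$. ∎

## Appendix D: Single-synapse estimates, Cauchy case

*Proof of Lemma 2.* Let $n(\cdot)$ count spikes or pulses in $[u-K,u]$, and put $F(u)=\mathbb E[z^{n(x)};\,n(x)\ge2]$ with $z\ge1$. Then $P_K\le F\le z^{K+1}$. Let $t-1/\rho+K+D\le u\le t$.

By (11), outside an event of probability $O_K(\rho^2)$, we have $I'\le a/2$ on the window, and there is at most one other source of input in it. That source is either the seed or a synapse with $|J|>\delta$. Two spikes then require a synapse with $J>a/2$ and $n(y)\ge2$.

If some pulse in the window fails, the contribution to $F(u)$ is at most $C\hat F(u)/z$. If none fails, two successive spikes are at most $K$ steps apart. By (1), this requires
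$$J\ge1+h\gamma^K-\sum_{u-K\le s\le u}|I'(s)|.$$
Since $\mathbb E|I'(s)|\le C\sqrt\rho$, Eq. (5) gives
$$F(u)\le\Big(\frac R{1+h\gamma^K}+C_K\sqrt\rho+\frac Cz\Big)\hat F(u)+C_{K,z}\rho^2.$$
For large $z$ and small $\rho,\varepsilon$, the bracket is at most $1-c_K$. Iterating over a time of order $1/\rho$ proves the claim. ∎

*Proof of Lemma 3.* The inequality $\gamma^{s-u}M(u)\le M(s)$ for $u\le s$ gives
$$|W(s_i)|+e_i\le CM(s_i).\tag{21}$$
We first show that, for $0<J\le2+h$,
$$V(s_i)=J+W(s_i)+g_i\big[J-(J+h)x^J(s_{i+1})\big]+O(g_ig_{i+1}+e_i).\tag{22}$$

Let $\tau$ be the last spike before $s_i$, and let $\tau'=\min(\tau+q,s_i)$. The background contributes $W(s_i)-\gamma^{s_i-\tau'}W(\tau')$ to (1). This is $W(s_i)+O(e_i)$, because $\tau$ is a pulse, an intrusion or $-\infty$. For the remaining terms there are three cases.

- If $\tau=s_{i+1}$, they equal $J-hg_i$.
- If $\tau<s_{i+1}-q$, they equal $J+Jg_i+O(g_ig_{i+1})-h\gamma^{s_i-\tau}$. The last term is $O(g_ig_{i+1})$ if $\tau$ is a pulse, and $O(e_i)$ if it is an intrusion.
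- Otherwise $\tau$ is an intrusion with $\tau\ge s_{i+1}-q$. Then $\gamma^{s_i-\tau}$ and $g_i$ are both $O(e_i)$, and the terms equal $J+O(e_i)$. This includes a refractory neuron, for which $e_i\ge\gamma^q$.

If $s_{i+1}$ does not exist, the terms equal $J+O(e_i)$ as in the last case. This proves (22).

Now fix a small $c>0$. If $\Xi\ge c$, we discard all $J>\delta$, a set of measure $1/\delta$. So assume $\Xi<c$. Then $|W(t)|\le\frac12$, $e_0<c$, and the neuron is not refractory at $t$. For $J\ge2+h$ it fires at $t$ and $w>g_0$, so (13) and (14) hold.

For smaller $J$, Eq. (22) gives $|V(t)-J-W(t)|\le C(g_0+e_0)$. Hence (13) and (14) hold, with $\chi^J(t)=0$, whenever $J$ is farther than $C(g_0+e_0)$ from both $1$ and $1-W(t)$. If $M(s_0)+M(s_1)\ge g_0$, then $g_0+e_0\le\Xi$, and we discard the remaining $J$.

Otherwise $M(s_0)+M(s_1)\le\min(g_0,\Xi)$. By (21), the remaining $J$ satisfy $|J-1|\le Cg_0$. Equation (22) becomes
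$$V(s_i)=J+g_i\big[1-(1+h)x^J(s_{i+1})\big]+O(\Xi).$$
This holds for $i=0$, and also for $i=1$ if $g_1\le g_0$.

Discard the $J$ within $C\Xi$ of the five points $1$, $1-g_i$ and $1+hg_i$, for $i=0,1$. For the other $J$ we have $\mathbf 1\{J+W(t)\ge1\}=\mathbf 1\{J>1\}$. Inserting $J=1-w$ or $J=1+hw$ shows that, for the indices $i$ just specified,
$$x^J(s_i)\ne\mathbf 1\{J>1\}\iff g_i\ge w\ \text{ and }\ x^J(s_{i+1})=\mathbf 1\{J>1\}.\tag{23}$$
The case $i=0$ gives (13).

Equation (14) is trivial if $g_0<w$. If $g_0\ge w$, it follows from (23) once we know that $\chi^J(s_1)=1$ exactly when $x^J(s_1)\ne\mathbf 1\{J>1\}$. For $g_1\ge w$ this is the definition of a mark. For $g_1<w\le g_0$ both statements are false, by (23) with $i=1$. ∎
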